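# An Elementary Consistency Proof for the Cross-Validated Number of Jumps in Regression Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The COPS method of Wang, Zou and Qiu chooses the number of jumps in a regression curve by cross-validating local linear fits between the odd- and even-indexed observations. This paper gives a short, self-contained proof of its consistency, using only the central limit theorem and classical inequalities. The criterion is normalized by the accumulated squares of the spurious jump estimates, after which one maximal inequality excludes all overfitted models. We assume a regular design, i.i.d. errors with a tail condition, a kernel condition met by all continuous nonincreasing kernels, and a deletion radius of at least one bandwidth $h$. The jumps must be separated, bounded, of larger order than $\sqrt{\log n/(nh)}$, and $O(h^{-\rho})$ in number for some $\rho<1$. A further smoothness and bandwidth condition holds, for any number of candidate jumps, when the continuous part of the curve is a fixed $C^2$ function and $nh^5=O(1)$. The original assumptions are listed in a supplement that we could not consult, so we have not verified that they imply ours.

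*Keywords:* Cross-validation; Hájek–Rényi inequality; Jump discontinuity; Local linear smoothing; Selection consistency.

## 1 Introduction

A regression curve that is smooth apart from a few jumps is a natural model for a process subject to abrupt changes, and the number of jumps is usually the first quantity to be determined (Qiu, 2005). Suppose that

$$Y_i=f(t_i)+\varepsilon_i,\quad i=1,\ldots,n,\qquad f(t)=f_{\rm C}(t)+\sum_{j=1}^{J^*}\delta_j^*I_{\{t\ge t_j^*\}}, \tag{1}$$

where $t_1<\cdots<t_n$ are fixed points of $[0,1]$, $f_{\rm C}$ is continuous, and $0<t_1^*<\cdots<t_{J^*}^*<1$. The target is $J^*$.

Jumps are commonly located by maximizing the difference between two one-sided smoothers (Müller, 1992; Loader, 1996; Grégoire and Hamrouni, 2002). Counting them then requires a threshold or a penalty, as in Xia and Qiu (2015). For parametric change-point models, Zou et al. (2020) replaced the penalty by cross-validation between the odd- and even-indexed observations. Pein and Shah (2021) pointed out difficulties caused by large changes and by a diverging number of candidates, and proved consistency of a modified criterion when that number grows very slowly. Chen et al. (2023) studied control of the overestimation probability in the parametric setting.

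For model (1), Wang, Zou and Qiu (2021), hereafter WZQ, proposed *Cross-validation with Order-Preserved Splitting* (COPS). Their Theorem 1 states that it recovers $J^*$ with probability tending to one. As they outline the proof, a spurious training estimate is at least of order $\sqrt{\log n/(nh)}$ because it arises from a maximization, whereas its validation counterpart is of order $\sqrt{1/(nh)}$. We know of no other proof of their theorem.

This paper proves the same conclusion for the same estimator, under Assumptions 1–5 below. The mechanism, that maximized training noise outweighs independent validation noise, is due to Zou et al. (2020) and WZQ. Two devices keep the argument short.

First, we do not compare training and validation errors term by term. We divide the criterion by the running sum of squared spurious estimates and apply the inequality of Hájek and Rényi (1955). The resulting bound telescopes, so it does not depend on the number of candidate models. Second, the lower bound on spurious estimates comes from the ordinary central limit theorem and a counting argument. No extreme-value limit, strong approximation or moderate deviation theorem is needed, and no lemma of WZQ is used.

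The individual tools are old. The Hájek–Rényi inequality is familiar in change-point analysis (Bai, 1994). Deriving tail lower bounds by blocking and the central limit theorem is a device we know from de Acosta (1983). Truncation for uniform smoothing bounds is standard (Mack and Silverman, 1982), as are equivalent kernels (Fan and Gijbels, 1996).

One limitation should be stated plainly. WZQ place both their assumptions and their proof in a supplement that was not available to us. Our assumptions are formulated to cover the setting of their main text, including its kernel, its deletion radius and its recommended number of candidates. We cannot certify that they contain the original list, and our comparison of proofs rests on the outline just described.

Section 2 defines the estimator, states the theorem and discusses the assumptions. Section 3 gives some closing remarks. The complete proof is in the Appendix.

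## 2 Consistent estimation of the number of jumps

### 2.1 The COPS method

Let $\mathcal Z^O$ and $\mathcal Z^E$ be the two folds of odd- and even-indexed observations. Fix a kernel $K$ on $[0,1]$ and a deterministic bandwidth $h=h_n$. For $t\in[h,1-h]$, put $u_i=|t_i-t|/h$. The right-sided local linear weights of a fold are

$$w_i^+(t)=\frac{(S_2-S_1u_i)K(u_i)}{S_0S_2-S_1^2},\qquad S_r=\sum_i u_i^rK(u_i), \tag{2}$$

where $i$ ranges over the points of that fold in $[t,t+h]$. All other weights are zero. The left-sided weights $w_i^-(t)$ use $[t-h,t)$ instead. Each set of weights reproduces linear functions exactly. For fold $A\in\{O,E\}$, the jump statistic is

$$\widehat\delta^A(t)=\sum_i a_i(t)Y_i,\qquad a_i(t)=w_i^+(t)-w_i^-(t).$$

Candidates $\widehat t_1^O,\widehat t_2^O,\ldots$ are chosen greedily from $\mathcal G=\{t_1,\ldots,t_n\}\cap[h,1-h]$. Each step takes the available point with the largest $|\widehat\delta^O|$, the leftmost in case of a tie, and deletes all points within distance $\kappa h$ of it. The search ends when no point remains or when a prescribed number $\bar J$ of candidates is reached. Let $\bar J_O$ be the number obtained, and write

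$$x_j=\widehat\delta^O(\widehat t_j^O),\qquad y_j=\widehat\delta^E(\widehat t_j^O),\qquad \mathcal C^O(J)=\sum_{j\le J}(y_j-x_j)^2+\sum_{J<j\le\bar J_O}y_j^2 .$$

Exchanging the folds defines $\bar J_E$ and $\mathcal C^E$. The COPS estimate is

$$\widehat J^*=\arg\min_{1\le J\le\min(\bar J_O,\bar J_E)}\{\mathcal C^O(J)+\mathcal C^E(J)\}.$$

### 2.2 Theoretical justifications

The design, the function $f$ and the number $\bar J$ may depend on $n$. Put

$$v=\frac1{nh},\qquad \lambda=\sqrt{v\log n},\qquad N=\min(\bar J,1/h),\qquad \ell=\log\frac{e}{Nh}\ge1 .$$

With $\mu_r=\int_0^1u^rK(u)\,du$, define the equivalent kernel and its response to a unit jump by

$$K^*(u)=\frac{(\mu_2-\mu_1u)K(u)}{\mu_0\mu_2-\mu_1^2},\qquad \Phi(u)=\int_u^1K^*(s)\,ds .$$

Thus $\Phi$ is Lipschitz, $\Phi(0)=1$ and $\Phi(1)=0$.

**Assumption 1** (*Design*). For a fixed continuous positive density $g$ on $[0,1]$, uniformly over intervals $I\subset[0,1]$,
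$$n^{-1}\#\{i:t_i\in I\}=\{1+o(1)\}\int_Ig+o(h\lambda).$$

**Assumption 2** (*Errors*). The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$, and $\lambda\max_{i\le n}|\varepsilon_i|\to0$ in probability.

**Assumption 3** (*Kernel and deletion radius*). The kernel is continuous, nonnegative and not identically zero on $[0,1]$, and $|\Phi(u)|<1$ for $0<u\le1$. The constant $\kappa$ satisfies $\kappa\ge1$, and $K(0)>0$ if $\kappa=1$.

**Assumption 4** (*Jumps*). We have $1\le J^*\le\bar J$ and $J^*=O(h^{-\rho})$ for some $\rho\in[0,1)$. The jump locations are more than $(\kappa+1)h$ from each other and from $0$ and $1$. Moreover, $\max_j|\delta_j^*|=O(1)$ and $\min_j|\delta_j^*|/\lambda\to\infty$.

**Assumption 5** (*Smoothness and bandwidth*). We have $f_{\rm C}(t)=f_0(t)+\sum_j\gamma_j(t-t_j^*)_+$, where $f_0'$ is Lipschitz and $\max_jh|\gamma_j/\delta_j^*|\to0$. One of the following holds:

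- (a) $nh^5=o(\ell)$;
- (b) $nh^5=O(\ell)$, and $f_0''$ is continuous on $[0,1]$;
- (c) $nh^5=O(1)$, and $f_0''$ is uniformly continuous on each open interval into which the jumps divide $[0,1]$.

The Lipschitz constant and the modulus of continuity do not depend on $n$ or on the interval.

**Theorem 1.** *Under Assumptions 1–5, $\Pr(\widehat J^*=J^*)\to1$ as $n\to\infty$.*

The proof rests on the identity

$$\mathcal C^O(J)-\mathcal C^O(J-1)=x_J^2-2x_Jy_J. \tag{3}$$

At a true jump, $y_J/x_J$ is close to one and the increment is negative. Beyond $J^*$, individual increments may have either sign. Their partial sums, however, are uniformly equivalent to the partial sums of $x_J^2$, and so are positive.

### 2.3 Discussion of the assumptions

Assumption 1 covers equally spaced designs and designs formed from the quantiles of $g$, since $1/n=o(h\lambda)$. Assumption 2 holds if $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>2$ with $n^{2/p}\log n=O(nh)$. For $h\asymp n^{-1/5}$, any $p>5/2$ suffices.

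The kernel conditions hold for every continuous nonincreasing $K\ge0$ with $K(0)>0$, including the kernel $1.5(1-u^2)$ of WZQ. Indeed, $\Phi$ first decreases from $1$, strictly at the start, and then increases to $0$. Writing $K$ as a mixture of indicators of intervals $[0,b]$, the Cauchy–Schwarz inequality gives $4\mu_1^2\le3\mu_0\mu_2$. Since $(\mu_1u-\mu_2)_+\le\mu_1^2u^2/(4\mu_2)$, we obtain
$$\min\Phi\ge-\frac{\mu_1^2}{4(\mu_0\mu_2-\mu_1^2)}\ge-\frac34.$$
WZQ use $\kappa=1$. For $\kappa<1$ the conclusion can fail, as shown in Section A.4.

In Assumption 4, $\lambda$ is the scale at which the main text of WZQ regards a jump as identifiable. Assumption 5 permits kinks at the jumps, as in their Model I. Under (c), $\bar J$ has no upper restriction, so their recommendation $\bar J=\lceil1/(\kappa h)\rceil$ is covered. If $\bar J=O(h^{-\rho})$, then $\ell\asymp\log n$, and (b) allows $nh^5=O(\log n)$.

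## 3 Concluding Remarks

Under Assumptions 1–5, the consistency of COPS follows from one calculation of the mean of the jump statistic, an upper and a lower bound on its noise, and one maximal inequality. The noise bound in the overfitting step is a telescoping sum, which is why the search may be run until it exhausts the grid.

We have not treated data-dependent bandwidths, dependent errors, or the separate false discovery rate theorem of WZQ.

## Appendix: Proof of Theorem 1

### A.1 Preliminaries

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform over locations, jumps and folds. Assumption 2 forces $\lambda\to0$. Together with Assumption 5, this gives
$$\log(1/h)\asymp\log n,\qquad \ell\le1+\log(1/h),\qquad v\ell=O(\lambda^2),\qquad v=o(\lambda).$$

Besides Chebyshev's inequality, we use three standard results. Here the $X_i$ are independent with mean zero and finite variance.

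- *Bernstein's inequality.* If $|X_i|\le b$ and $\sum\operatorname{Var}X_i\le V$, then $\Pr(|\sum X_i|>\sqrt{2Vx}+bx)\le2e^{-x}$ for $x>0$.
- *The Hájek–Rényi inequality.* For constants $0<B_1\le B_2\le\cdots$ and $\eta>0$,
$$\Pr\Big(\max_j|X_1+\cdots+X_j|/B_j\ge\eta\Big)\le\eta^{-2}\sum_j\operatorname{Var}(X_j)/B_j^2.$$
- *The Lindeberg central limit theorem.* If $\max_ib_{ni}^2/\sum_ib_{ni}^2\to0$, then $\sum_ib_{ni}\varepsilon_i$ divided by its standard deviation converges in law to $N(0,1)$.

We first record the behavior of the weights. Fix a fold and a side of $t$. For a fixed continuous $\psi$, uniformly over intervals $I\subset[0,1]$,

$$\frac{2v}{g(t)}\sum_{u_i\in I}\psi(u_i)=\int_I\psi+o(|I|+\lambda). \tag{A.1}$$

For constant $\psi$ this is Assumption 1, because a fold contains half the design points of any interval, up to one point. The general case follows by uniform approximation with step functions. Applying (A.1) to the sums $S_r$ in (2) gives, inside the window,

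$$w_i^\pm(t)=\frac{2v}{g(t)}\{K^*(u_i)+o(1)\}. \tag{A.2}$$

Consequently,

$$\max_i|a_i(t)|=O(v),\qquad \sum_i|a_i(t)|=O(1),\qquad \sum_ia_i(t)^2\asymp v, \tag{A.3}$$

$$\sum_{u_i\in I}w_i^\pm(t)=\int_IK^*+o(|I|+\lambda),\qquad \sum_{u_i\in I}|w_i^\pm(t)|=O(|I|+\lambda). \tag{A.4}$$

### A.2 Three lemmas

Write $\widehat\delta^A(t)=d^A(t)+Z^A(t)$, where $d^A(t)=\sum_ia_i(t)f(t_i)$ and $Z^A(t)=\sum_ia_i(t)\varepsilon_i$. By Assumption 4, each $t$ is within $h$ of at most one jump.

**Lemma 1** (*The mean*). *If $t$ is farther than $h$ from every jump, then $d^A(t)=o(\sqrt{v\ell})$. If $u=|t-t_j^*|/h\le1$, then*
$$d^A(t)=\delta_j^*\{\Phi(u)+o(\min(u,1-u))\}+o(\lambda).$$

*Proof.* The weights $a_i(t)$ annihilate linear functions, so by Taylor's theorem and (A.3), $f_0$ contributes $O(h^2)$. If $f_0''$ is continuous across $[t-h,t+h]$, with the modulus of Assumption 5, the contribution is $o(h^2)$. This is because $\sum_iw_i^\pm(t)u_i^2$ has the same limit on both sides, by (A.1) and (A.2). In each of the cases (a)–(c), $f_0$ therefore contributes $o(\sqrt{v\ell})$ away from the jumps and $o(\lambda)$ everywhere.

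The rest of $f$ is the sum over $j$ of $L_j(s)I_{\{s\ge t_j^*\}}$, where $L_j(s)=\delta_j^*+\gamma_j(s-t_j^*)$. If $|t-t_j^*|>h$, the $j$th term is linear on $[t-h,t+h]$ and contributes nothing. If $t=t_j^*-uh$ with $0\le u\le1$, it contributes

$$\sum_{u_i\ge u}w_i^+(t)L_j(t_i)=L_j(t)-\sum_{u_i<u}w_i^+(t)L_j(t_i).$$

Here $L_j(t_i)=\delta_j^*\{1+o(1)\}$ and $L_j(t)=\delta_j^*\{1+o(u)\}$. By (A.4), the left side is $\delta_j^*\{\Phi(u)+o(1-u+\lambda)\}$ and the right side is $\delta_j^*\{\Phi(u)+o(u+\lambda)\}$. Since $\delta_j^*=O(1)$, the claim follows. For $t>t_j^*$, subtract the linear function $L_j$ and repeat the calculation with $w_i^-$. ∎

**Lemma 2** (*The noise is uniformly small*). *There is an event $\Omega$ with $\Pr(\Omega)\to1$ on which, for both folds and all $t,t'\in\mathcal G$, we have $Z^A(t)=O(\lambda)$, and $Z^A(t)-Z^A(t')=o(\lambda)$ whenever $|t-t'|=o(h)$.*

*Proof.* By Assumption 2, there is $\tau=o(1/\lambda)$ with $n\Pr(|\varepsilon_1|>\tau)\to0$. With probability tending to one, truncation at $\tau$ changes no error. The truncated errors have mean at most $\sigma\Pr(|\varepsilon_1|>\tau)^{1/2}=o(\lambda)$ in absolute value.

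Let $b$ range over the $O(n^2)$ weight vectors $a(t)$ and $a(t)-a(t')$. Apply Bernstein's inequality with $x=3\log n$, and note that $v\tau\log n=o(\lambda)$. By (A.3) and a union bound, with probability tending to one, every such $b$ satisfies

$$\Big|\sum_ib_i\varepsilon_i\Big|\le\sigma\|b\|_2\sqrt{6\log n}+o(\lambda).$$

For $b=a(t)$ we have $\|b\|_2^2=O(v)$. For $b=a(t)-a(t')$ with $|t-t'|=o(h)$, only $o(nh)$ design points change windows, and their entries are $O(v)$. The remaining $O(nh)$ nonzero entries are $o(v)$, by (A.2) and the uniform continuity of $K^*$ and $g$. Hence $\|b\|_2^2=o(v)$. ∎

**Lemma 3** (*Many candidates are large*). *Let $k=k_n$ be positive integers with $e^{-2k}/h\to\infty$, and run the search without stopping at $\bar J$. With probability tending to one, the first $ce^{-2k}/h$ candidates exist and satisfy $x_j^2\ge ckv$.*

*Proof.* Fix $t\in\mathcal G$. Since $k=O(\log n)$, we have $\max_ia_i(t)^2=O(v^2)=o(v/k)$. By (A.3), the indices can therefore be divided greedily into $k$ groups, each with $\sum a_i(t)^2\ge cv/k$.

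The central limit theorem applies along any sequence of such groups, and hence uniformly over them. Since $\Pr\{N(0,1)>1\}>e^{-2}$, each group sum $\sum a_i(t)\varepsilon_i$ exceeds its standard deviation with probability at least $e^{-2}$. The same holds for its negative. The groups are independent, so each of the events $\pm Z^O(t)\ge k\sqrt{cv/k}$ has probability at least $e^{-2k}$. Choosing the sign of $d^O(t)$ gives

$$\Pr\{\widehat\delta^O(t)^2\ge ckv\}\ge e^{-2k}.$$

Now take at least $c/h$ points of $\mathcal G$ that are more than $2\kappa h$ apart, as Assumption 1 allows. Their statistics are independent. The number $R$ of them with $\widehat\delta^O(t)^2\ge ckv$ has mean at least $ce^{-2k}/h\to\infty$, and variance at most its mean. By Chebyshev's inequality, $R\ge\mathbb ER/2$ with probability tending to one. Each step of the search deletes at most one of these $R$ points, so one of them is available at each of the first $R$ steps. ∎

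### A.3 Proof of the theorem

We show that, with probability tending to one, $\bar J_O\ge J^*$ and $J^*$ is the unique minimizer of $\mathcal C^O$. The same argument applies to $\mathcal C^E$, and the theorem follows by addition.

**Step 1: No underfitting.** Work on $\Omega$. Let $t_j'$ be a design point nearest to $t_j^*$. Assumption 1 gives $|t_j'-t_j^*|=o(h\lambda)$, so $t_j'\in\mathcal G$ and, by Lemma 1, $d^O(t_j')=\delta_j^*+o(\lambda)$.

Say that $t\in\mathcal G$ *captures* jump $j$ if $u=|t-t_j^*|/h\le1$ and $|\widehat\delta^O(t)|\ge|\widehat\delta^O(t_j')|$. For such a $t$, Lemmas 1 and 2 give
$$|\Phi(u)|\ge1-o(1)-C\lambda/|\delta_j^*|=1-o(1).$$
By Assumption 3, $u=o(1)$. Hence

$$\widehat\delta^A(t)=\delta_j^*\{1+o(1)\},\qquad A=O,E. \tag{A.5}$$

We claim that deleting the $\kappa h$-neighborhood of $t$ also removes the signal of jump $j$:

$$d^A(s)=o(\lambda)\quad\text{for both folds and every surviving }s\text{ with }|s-t_j^*|\le h. \tag{A.6}$$

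If $\kappa>1$, no such $s$ survives. If $\kappa=1$, then $\Phi(u)=1-\{K^*(0)+o(1)\}u$ with $K^*(0)>0$. Both $\widehat\delta^O(t)$ and $\widehat\delta^O(t_j')$ have the sign of $\delta_j^*$, so Lemma 1 and the second part of Lemma 2 give

$$0\le|\widehat\delta^O(t)|-|\widehat\delta^O(t_j')|=-\{K^*(0)+o(1)\}|\delta_j^*|u+o(\lambda).$$

Thus $|\delta_j^*|u=o(\lambda)$. A surviving $s$ has $|s-t_j^*|/h>1-u$. Since $\Phi$ is Lipschitz and $\Phi(1)=0$, Lemma 1 yields $d^A(s)=O(|\delta_j^*|u)+o(\lambda)$. This proves (A.6).

Suppose now that fewer than $J^*$ candidates have been chosen and that they capture distinct jumps. Each lies within $o(h)$ of its jump, so by Assumption 4, $t_j'$ is still available for every uncaptured $j$. The next candidate therefore exists and has $|\widehat\delta^O|\ge\min_j|\delta_j^*|-C\lambda$, which is of larger order than $\lambda$. By Lemmas 1 and 2 and (A.6), every available point that is not within $h$ of an uncaptured jump has $\widehat\delta^O=O(\lambda)$. The next candidate thus lies within $h$ of an uncaptured jump, and by maximality it captures that jump.

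The bounds above are the same at every step. By induction, the first $J^*$ candidates capture all $J^*$ jumps. By (A.5), $y_J/x_J=1+o(1)$ for $J\le J^*$. So (3) shows that $\mathcal C^O$ is strictly decreasing on $\{1,\ldots,J^*\}$.

**Step 2: No overfitting.** Candidates are more than $h$ apart, so $\bar J_O\le N$. For $J^*<J\le\bar J_O$, let all sums below run over $J^*<j\le J$, and put $B_J=\sum x_j^2$. By (3),

$$\mathcal C^O(J)-\mathcal C^O(J^*)=B_J-2\sum x_jd^E(\widehat t_j^O)-2\sum x_jZ^E(\widehat t_j^O). \tag{A.7}$$

We show that both sums on the right are $o_P(B_J)$, uniformly in $J$.

*The size of $B_J$.* Apply Lemma 3 with $k_1=\lceil(1-\rho)\log(1/h)/4\rceil\asymp\log n$. Then $e^{-2k_1}/h\ge e^{-2}h^{-(1+\rho)/2}$, which is of larger order than $J^*$. So the first $2J^*$ candidates of the unstopped search have $x_j^2\ge c\lambda^2$.

Apply it again with $k_2=\min(k_1,\lceil\ell/2\rceil)\asymp\ell$. Now $e^{-2k_2}/h\ge\max(e^{-2k_1}/h,\,e^{-3}N)$, so the first $J^*+cN$ candidates have $x_j^2\ge cv\ell$. Therefore, with probability tending to one, for all $J^*<J\le\bar J_O$,

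$$B_J\ge c\lambda^2\min(J-J^*,J^*)\qquad\text{and}\qquad B_J\ge cv\ell\,(J-J^*). \tag{A.8}$$

*The bias.* At most two candidates lie within $h$ of a given jump, and on $\Omega$ one of them is among the first $J^*$. Hence at most $J^*$ later candidates lie within $h$ of a jump, and (A.6) applies to them. The first part of Lemma 1 applies to all the others. By (A.8),

$$\sum d^E(\widehat t_j^O)^2\le\min(J-J^*,J^*)\,o(\lambda^2)+(J-J^*)\,o(v\ell)=o(B_J).$$

By the Cauchy–Schwarz inequality, the first sum in (A.7) is $o(B_J)$.

*The noise.* Write $Z^E=Z_+^E-Z_-^E$ for the contributions of the right and left windows. Condition on $\mathcal Z^O$, which fixes the candidates, the $x_j$ and the $B_J$. The right windows of the candidates are disjoint, so the variables $Z_+^E(\widehat t_j^O)$ are independent and centered, with variances at most $Cv$. The same is true of the variables $Z_-^E(\widehat t_j^O)$.

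On the event $x_{J^*+1}^2\ge c\lambda^2$, which depends only on $\mathcal Z^O$ and has probability tending to one, the Hájek–Rényi inequality gives, for every $\eta>0$,

$$\Pr\Big(\max_{J}\frac{|\sum x_jZ_\pm^E(\widehat t_j^O)|}{B_J}\ge\eta\ \Big|\ \mathcal Z^O\Big)\le\frac{Cv}{\eta^2}\sum_{j=J^*+1}^{\bar J_O}\frac{x_j^2}{B_j^2}\le\frac{2Cv}{\eta^2x_{J^*+1}^2}=O\Big(\frac1{\eta^2\log n}\Big).$$

The second inequality telescopes, since $x_j^2/B_j^2\le1/B_{j-1}-1/B_j$ for $j>J^*+1$.

Thus $\mathcal C^O(J)-\mathcal C^O(J^*)=B_J\{1+o_P(1)\}$ uniformly over $J^*<J\le\bar J_O$. With probability tending to one, all these differences are positive. Together with Step 1, this proves Theorem 1. ∎

### A.4 Failure for a smaller deletion radius

Let $0<\kappa<1$, $K(u)=1.5(1-u^2)$, $f(t)=I_{\{t\ge1/2\}}$ and $\bar J\ge2$, and keep the other assumptions. By Lemmas 1 and 2, on $\Omega$ both folds satisfy $\widehat\delta^A(t)=\Phi(\min\{|t-1/2|/h,1\})+o(1)$ uniformly over $\mathcal G$.

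The first candidate is therefore within $o(h)$ of $1/2$. Since $\Phi<0$ on $(8/15,1)$, its deletion leaves points at which $|\widehat\delta^O|\ge c$. Hence $|x_2|\ge c$ and $y_2=x_2+o(1)$. By (3), both criteria prefer $J=2$ to $J=1$, so $\Pr(\widehat J^*=J^*)\to0$.

## References

Bai, J. (1994), "Least squares estimation of a shift in linear processes," *J. Time Series Anal.*, 15, 453–472.

Chen, H., Jia, Y., Wang, G., and Zou, C. (2023), "Uncertainty quantification for data-driven change-point learning via cross-validation," arXiv:2312.11319.

de Acosta, A. (1983), "A new proof of the Hartman–Wintner law of the iterated logarithm," *Ann. Probab.*, 11, 270–276.

Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, Chapman & Hall.

Grégoire, G., and Hamrouni, Z. (2002), "Change point estimation by local linear smoothing," *J. Multivariate Anal.*, 83, 56–83.

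Hájek, J., and Rényi, A. (1955), "Generalization of an inequality of Kolmogorov," *Acta Math. Acad. Sci. Hungar.*, 6, 281–283.

Loader, C. R. (1996), "Change point estimation using nonparametric regression," *Ann. Statist.*, 24, 1667–1678.

Mack, Y. P., and Silverman, B. W. (1982), "Weak and strong uniform consistency of kernel regression estimates," *Z. Wahrsch. Verw. Gebiete*, 61, 405–415.

Müller, H.-G. (1992), "Change-points in nonparametric regression analysis," *Ann. Statist.*, 20, 737–761.

Pein, F., and Shah, R. D. (2021), "Cross-validation for change-point regression: pitfalls and solutions," arXiv:2112.03220.

Qiu, P. (2005), *Image Processing and Jump Regression Analysis*, John Wiley & Sons.

Wang, G., Zou, C., and Qiu, P. (2021), "Data-driven determination of the number of jumps in regression curves," manuscript dated April 20, 2021.

Xia, Z., and Qiu, P. (2015), "Jump information criterion for statistical inference in estimating discontinuous curves," *Biometrika*, 102, 397–408.

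Zou, C., Wang, G., and Li, R. (2020), "Consistent selection of the number of change-points via sample-splitting," *Ann. Statist.*, 48, 413–439.
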